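# The distribution of jump betas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump regressions describe how a process $Y$ reacts to the jumps of a regressor $Z$. In the model of Vetter and Yu every jump has its own random slope, $\Delta Y_t=(\beta+\eta_t)\Delta Z_t$, and the aim is to estimate the mean $\beta$. We ask whether the entire law of the slope can be recovered from $n$ observations on a fixed time interval, when $Z$ is $\alpha$-stable and $Y$ has a Brownian part. This is a deconvolution problem with Gaussian noise. Nevertheless, for a stable subordinator the distribution function can be estimated at the rate $n^{\alpha/4}$, the best rate that Vetter and Yu obtain for the mean alone. The estimator is explicit, needs no estimate of the volatility, and satisfies a stable functional central limit theorem. We also find the pointwise minimax rate for every $0<\alpha<2$. It equals $n^{\alpha/4}$ if and only if the jumps are summable.

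*Keywords and Phrases:* Deconvolution, Donsker theorem, jump regression, minimax rate, random coefficients, stable process

*AMS Subject Classification:* 60F17, 62G05, 62G20, 62M09

## 1 Introduction

The sensitivity of an asset to jumps in a risk factor is usually summarized by one number, its jump beta. Todorov and Bollerslev (2010) separate this number from the diffusive beta, and Li et al. (2017a,b) develop inference for it when simultaneous jumps are exactly proportional. Vetter and Yu (2026) replace exact proportionality by
$$\Delta Y_t=b_t\,\Delta Z_t,\qquad b_t=\beta+\eta_t, \tag{1.1}$$
with bounded, centered, i.i.d. errors $\eta_t$. On a fixed time interval they take $Z$ to be an $\alpha$-stable subordinator and estimate $\beta$. Their error bound is $O_P(n^{-\alpha/4})$ for the best threshold, and their central limit theorem holds at slower rates.

Model (1.1) contains an object that the earlier models do not have: the distribution function $F$ of $b_t$. For instance, $F(0-)$ is the probability that the asset jumps against the factor, and the upper quantiles of $F$ describe its strongest reactions. Can $F$ be estimated, and how much harder is this than estimating its mean?

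The difficulty is the Brownian part of $Y$. About $n^{\alpha/2}$ jumps of $Z$ exceed $n^{-1/2}$, but most of these are comparable to a Brownian increment. Their slopes are therefore seen through Gaussian noise that does not vanish. Keeping only much larger jumps loses the rate $n^{\alpha/4}$, while removing Gaussian noise of a fixed level gives only logarithmic rates (Fan, 1991; Dedecker and Michel, 2013).

We show that neither loss is necessary. If $G$ is an odd function, then $G(u(x-b))$, integrated against $du/u$, is a multiple of $\operatorname{sign}(x-b)$. Symmetric noise changes the multiple and nothing else. Weighting a jump of size $u$ by $u^\alpha$ turns the stable Lévy measure into $du/u$, so a weighted sum over the jumps estimates $2F(x)-1$ up to a constant. This gives a Donsker theorem at the rate $n^{\alpha/4}$ when $F$ has a bounded density, and the same rate in Wasserstein distance without any regularity of $F$. For $\alpha\ge1$ this rate is impossible over every Hölder class, and we determine the rate that replaces it.

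The closest results come from deconvolution. For noise whose characteristic function decays like $|\lambda|^{-d}$, Hall and Lahiri (2008), Dattner et al. (2011) and Dedecker et al. (2015) found three regimes for the distribution function, according to whether $d<1/2$, $d=1/2$ or $d>1/2$. Söhl and Trabs (2012) proved a Donsker theorem in the first regime. Our rates have this form with $d=\alpha/2$, although the noise is Gaussian. Delaigle and Meister (2008) pool observations with different, known error laws to estimate a density. In random coefficient regression, studied nonparametrically since Beran and Hall (1992), Holzmann and Meister (2020) show how the tail of the design determines the rate for the density.

One may also regard $F$ as a reparametrized spectral measure of a bivariate stable law. Nolan et al. (2001) estimate such measures from samples without Gaussian noise. The Donsker theorems for Lévy measures of Nickl and Reiß (2012) and Nickl et al. (2016) need a growing time horizon. None of these results covers the present problem, in which the horizon is fixed, the noise level is an unknown process, and each increment mixes infinitely many slopes.

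Section 2 specifies the model. Section 3 contains the estimator, its limit theory and the minimax rates, and Section 4 contains the proofs.

## 2 Setting

Let $(\Omega,\mathscr F,(\mathscr F_t),P)$ satisfy the usual conditions. Relative to the filtration, let $W$ be a Brownian motion and $\mu$ a Poisson random measure with intensity $dt\,\nu(dz)\,F(db)$, where
$$\nu(dz)=\alpha\big(c_+1_{\{z>0\}}+c_-1_{\{z<0\}}\big)|z|^{-1-\alpha}dz,\qquad 0<\alpha<2,\quad c_+>0,\quad c_-\ge0 .$$
The law $F$, which we identify with its distribution function, is supported in $[-A,A]$ and has mean $\beta$. The regressor $Z$ is a strictly $\alpha$-stable process, and the atoms of $\mu$ are $(t,\Delta Z_t,b_t)$. Put
$$J_t=\beta Z_t+\sum_{r\le t}(b_r-\beta)\Delta Z_r .$$
Given $Z$, the series has independent centered terms and converges in $L^2$. The pair $(Z,J)$ is a strictly stable Lévy process. Its Lévy measure $\Pi$ is the image of $\nu\otimes F$ under $(z,b)\mapsto(z,bz)$.

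We observe $(Y,Z)$ at the times $i/n$, $0\le i\le n$, and write $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$. We use two specifications of $Y$.

**Condition 2.1.** We have $\alpha<1$, $Z$ is a driftless subordinator, and
$$Y_t=Y_0+\int_0^ta_r\,dr+\int_0^t\sigma_r\,dW_r+J_t+X_t .$$
The processes $a$ and $\sigma$ are adapted and càdlàg. For some $\gamma>\alpha/4$ and all $p>0$,
$$E|\sigma_t-\sigma_r|^p\le C_p|t-r|^{\gamma p}.$$
The process $X$ is a driftless pure jump Lévy process with summable jumps, independent of $Z$.

**Condition 2.2.** We have $0<\alpha<2$ and $Y=\sigma W+J$. The constant $\sigma>0$ and the law of $Z$ are known.

**Remark 2.3.** With $X=0$, Condition 2.1 is the finite horizon model of Vetter and Yu (2026), except that they allow any $\gamma>0$. The value $\gamma=1/2$ is always admissible here. Condition 2.2 is a benchmark in which only $F$ is unknown.

## 3 Main results

Throughout we use the notation
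$$U_i=\sqrt n\,\Delta_i^nZ,\qquad V_i=\sqrt n\,\Delta_i^nY,\qquad N=n^{\alpha/2},\qquad \varepsilon=N/n,\qquad \ell(v)=(1+|v|)^{-2}.$$
By self-similarity, $\sqrt n(\Delta_i^nZ,\Delta_i^nJ)$ has the law of $(Z_\varepsilon,J_\varepsilon)$. The letter $\xi$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$.

### 3.1 The functional central limit theorem

Assume Condition 2.1. We fix:

- a number $L>A$;
- a sequence $h=n^{-\varpi}$ with $\alpha/4<\varpi<1/4$;
- a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$;
- an odd $C^1$ function $G\not\equiv0$, non-negative on $[0,\infty)$, with $|G|+|G'|\le C\ell$, for example $G(v)=ve^{-v^2/2}$.

Let $v_n$ be the empirical variance of the $\log U_i$, and put $\hat\alpha=(1+6v_n/\pi^2)^{-1/2}$. For $|x|\le L$ define
$$t_i(x)=U_i^{\hat\alpha}\chi(hU_i)\,G(xU_i-V_i),\qquad T_n(x)=\sum_{i=1}^nt_i(x),$$
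$$\hat F_n(x)=\frac{T_n(x)-T_n(-L)}{T_n(L)-T_n(-L)}, \tag{3.1}$$
with $\hat F_n=0$ if the denominator vanishes.

To describe the mean of $T_n$, put $w(u)=u^\alpha\chi(hu)$ and
$$G_\tau(v)=E\,G(v-\tau\xi),\qquad \kappa(\tau)=\alpha c_+\int_0^\infty G_\tau(v)\frac{dv}v,\qquad \rho_n(x)=\int\ell\Big(\frac{x-b}h\Big)F(db).$$

**Lemma 3.1.** *The function $\kappa$ is continuous and strictly positive. Uniformly in $|x|\le L$ and in $\tau$ from a bounded set,*
$$\Big|\varepsilon^{-1}E\big[w(Z_\varepsilon)G_\tau(xZ_\varepsilon-J_\varepsilon)\big]-\kappa(\tau)\big(F(x)+F(x-)-1\big)\Big|\le C\big(\rho_n(x)+\varepsilon\log n\big).$$

The volatility thus enters the leading term only through a factor, which cancels in (3.1). For the fluctuations, set $\bar\kappa=\int_0^1\kappa(\sigma_t)dt$ and $\Gamma=\int_0^1\Gamma_{\sigma_t}dt$, where
$$\Gamma_\tau(x,y)=\alpha c_+\int\!\!\int_0^\infty u^{\alpha-1}E\big[G(u(x-b)-\tau\xi)\,G(u(y-b)-\tau\xi)\big]\,du\,F(db).$$

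**Theorem 3.2.** *Assume Condition 2.1.*

*(i) For every $F$ supported in $[-A,A]$,*
$$\int_{-L}^L|\hat F_n(x)-F(x)|\,dx=O_P(n^{-\alpha/4}).$$

*(ii) If $F$ has a bounded density, then $n^{\alpha/4}(\hat F_n-F)$ converges stably in law in $C[-L,L]$ to*
$$\mathbb G(x)=\frac{\mathbb H(x)-(1-F(x))\,\mathbb H(-L)-F(x)\,\mathbb H(L)}{2\bar\kappa}.$$
*Here $\mathbb H$ is a continuous process on an extension of the probability space. Given $\mathscr F$, it is centered Gaussian with covariance $\Gamma$.*

*(iii) If in addition $0<F(x)<1$, then $(\hat F_n(x)-F(x))/\hat s_n(x)$ is asymptotically standard normal, where*
$$\hat s_n^2(x)=\frac{\sum_{i=1}^n\big(t_i(x)-(1-\hat F_n(x))t_i(-L)-\hat F_n(x)t_i(L)\big)^2}{(T_n(L)-T_n(-L))^2}.$$

**Remark 3.3.**

(i) The truncation is the opposite of the usual one. All small increments of $Z$ are kept, and those above $2n^{\varpi-1/2}$ are discarded. The limit does not depend on $\varpi$, and any upper bound on $\alpha$ below one suffices to choose it.

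(ii) Clipping $\hat F_n$ to $[0,1]$ and rearranging it increasingly does not increase its $L^1$ distance to $F$. Part (i) is therefore a bound in the Wasserstein distance $W_1$. It covers discrete and singular laws.

(iii) Suppose the density is continuous and positive at the $p$-quantile $q$. The first point $\hat q$ at which $\hat F_n$ reaches $p$ is consistent and satisfies $F(\hat q)-p=-(\hat F_n-F)(\hat q)$. Hence $n^{\alpha/4}(\hat q-q)$ converges stably to $-\mathbb G(q)/F'(q)$. Also, $T_n(x)=0$ is a weighted M-estimating equation. By (4.6), its roots in $[-L,L]$ estimate the median of $F$, when it is unique, whichever score $G$ is chosen.

(iv) Substitute $v=u(x-b)-\tau\xi$ and $r=u|d|$ in $\Gamma_\tau$. At a continuity point $x$ of the density $f$, dominated convergence gives, as $d\to0$,
$$\frac{\operatorname{Var}(\mathbb H(x+d)-\mathbb H(x)\mid\mathscr F)}{|d|^{1-\alpha}}\longrightarrow\alpha c_+f(x)\int_0^\infty r^{\alpha-2}\|G(\cdot+r)-G\|_2^2\,dr .$$
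Where $f>0$, the increments therefore scale like those of a fractional Brownian motion with Hurst index $(1-\alpha)/2$. The integral diverges at $\alpha=1$.

### 3.2 The minimax rates

The breakdown at $\alpha=1$ affects every estimator. Fix $s\ge0$ and $B>1/(2A)$. Let $\mathcal F_s$ be the class of laws on $[-A,A]$ with a density $f\le B$. If $s>0$, put $l=\lceil s\rceil-1$ and require further that, on $(-A,A)$, the first $l$ derivatives of $f$ are bounded by $B$ and $f^{(l)}$ is $(s-l)$-Hölder with constant $B$.

**Theorem 3.4.** *Assume Condition 2.2 and fix $x\in(-A,A)$. With the infimum taken over all estimators,*
$$\inf_{\tilde F_n}\ \sup_{F\in\mathcal F_s}E\big(\tilde F_n-F(x)\big)^2\ \asymp\
\begin{cases}
n^{-\alpha/2},&0<\alpha<1,\\
n^{-1/2}\log n,&\alpha=1,\\
n^{-\alpha(s+1)/(2s+1+\alpha)},&1<\alpha<2.
\end{cases}$$
*The lower bound remains true if the whole path of $Z$ is observed.*

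**Remark 3.5.**

(i) The rate in Theorem 3.2 is thus optimal, and unknown stochastic volatility does not affect it. This includes the Wasserstein rate, since the two hypotheses used for $\alpha<1$ are also at $L^1$ distance of order $n^{-\alpha/4}$.

(ii) The following heuristic explains the three cases. A rescaled jump of size $u$ damps the squared Fourier transform of $F$ by $e^{-\sigma^2\lambda^2/u^2}$. The integral of this factor against $\nu(du)$ is a multiple of $|\lambda|^{-\alpha}$. Together the jumps act like $N$ observations with noise of polynomial order $\alpha/2$.

(iii) The upper bound uses a second estimator, which corrects for several jumps in one interval and uses the known parameters of Condition 2.2. We do not address adaptation for $\alpha\ge1$, and we do not claim that the variance in Theorem 3.2 is minimal.

## 4 Proofs

Constants $C$ do not depend on $n$. A sum over dyadic $r$ runs over $r\in\{2^j:j\in\mathbb Z\}$, and $E_{i-1}$ is the conditional expectation given $\mathscr F_{(i-1)/n}$. All variance bounds rest on the following lemma, valid for $0<\alpha<2$.

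**Lemma 4.1.** *Let $t,r>0$.*

*(i) We have $P(|Z_t|>r)\le Ctr^{-\alpha}$.*

*(ii) If $F$ has a density bounded by $B$, then for all real $x$ and $y$,*
$$E\big[\ell(xZ_t-J_t-y)1_{\{|Z_t|>r\}}\big]\le CB\,t\,r^{-1-\alpha}.$$

For a bounded density the two parts give
$$E\big[|Z_t|^{2\alpha}\ell(xZ_t-J_t-\tau\xi)1_{\{r<|Z_t|\le2r\}}\big]\le Ct\,r^\alpha(1\wedge r^{-1}). \tag{4.1}$$
The right side is summable over dyadic $r$ exactly when $\alpha<1$.

### 4.1 Proof of Lemma 4.1

Part (i) is the tail bound for a stable law, combined with self-similarity.

For (ii), let $z_t^*$ be the largest absolute jump of $Z$ up to time $t$. Given $Z$, the variable $J_t$ is $\pm z_t^*b$ plus an independent term, where $b$ has law $F$. Its conditional density is therefore at most $B/z_t^*$. Since $\int\ell=2$, self-similarity reduces the claim to
$$E\big[(z_1^*)^{-1}1_{\{|Z_1|>r\}}\big]\le Cr^{-1-\alpha}. \tag{4.2}$$
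We have $P(z_1^*\le y)=\exp(-(c_++c_-)y^{-\alpha})$, so $E(z_1^*)^{-2}<\infty$. This settles $r\le1$.

Let $r>1$ and choose an integer $q$ with $q\alpha/2\ge2+2\alpha$. By (i), the event $\{z_1^*>r/(2q)\}$ contributes at most $Cr^{-1-\alpha}$ to (4.2).

Let $Z'$ be $Z_1$ minus its jumps of absolute size above $\sqrt r$. If $z_1^*\le r/(2q)$ and $|Z_1|>r$, then either there are at least $q$ such jumps or $|Z'|>r/2$. The first event has probability at most $Cr^{-q\alpha/2}$. For every $p\ge1$ the $p$th cumulant of $Z'$ is $O(r^{p/2})$. Hence $E|Z'|^{2q}\le Cr^q$, and the second event has probability at most $Cr^{-q}$. Both bounds are $O(r^{-2-2\alpha})$, and the Cauchy–Schwarz inequality gives (4.2). ∎

### 4.2 Proof of Lemma 3.1

The function $G_\tau$ is odd. Since $\ell(v-y)\le\ell(v)(1+|y|)^2$, we have $|G_\tau|+|G_\tau'|\le C\ell$ for bounded $\tau$, and hence also $|G_\tau(v)|\le C|v|$. Dominated convergence shows that $\kappa$ is continuous.

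Clearly $\kappa(0)>0$. For $\tau\ne0$ let $\phi_\tau$ be the density of $\tau\xi$. Then $\kappa(\tau)>0$ because
$$G_\tau(v)=\int_0^\infty G(y)\big(\phi_\tau(v-y)-\phi_\tau(v+y)\big)dy>0,\qquad v>0.$$

Put $g(u,v)=w(u)G_\tau(xu-v)$. Then
$$\int g\,d\Pi=\alpha c_+\int\!\!\int_0^\infty\chi(hu)\,G_\tau(u(x-b))\frac{du}u\,F(db).$$
Without $\chi$, the inner integral multiplied by $\alpha c_+$ equals $\kappa(\tau)\operatorname{sign}(x-b)$. Removing $\chi$ changes it by at most
$$C\int_{|x-b|/h}^\infty|G_\tau(v)|\frac{dv}v\le C\ell\Big(\frac{x-b}h\Big).$$
As $\int\operatorname{sign}(x-b)F(db)=F(x)+F(x-)-1$, it remains to prove
$$\Big|Eg(Z_\varepsilon,J_\varepsilon)-\varepsilon\int g\,d\Pi\Big|\le C\varepsilon^2\log n. \tag{4.3}$$

The process $\zeta=(Z,J)$ and its jumps lie in the convex cone $\{(u,v):|v|\le Au\}$. On this cone $|G_\tau(xu-v)|\le C(u\wedge1)$. Also $|w'(u)|\le Cu^{\alpha-1}1_{\{u\le2/h\}}$. With $\bar w(u)=(u\wedge h^{-1})^\alpha$, we therefore have on the cone
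$$|g|\le C(u\wedge1)\bar w(u),\qquad|\nabla g|\le C\bar w(u).$$
Consequently, for points $z,z'$ of the cone with first coordinates $u,u'$,
$$|g(z+z')-g(z)-g(z')|\le Cm(u,u'),\qquad m(u,u')=(u\wedge u'\wedge1)\,\bar w(u\vee u').$$

Since $\zeta$ is the sum of its jumps and $g$ is bounded and Lipschitz on the cone, compensation gives
$$Eg(\zeta_\varepsilon)=\int_0^\varepsilon E\int\big(g(\zeta_t+z)-g(\zeta_t)\big)\Pi(dz)\,dt .$$
The left side of (4.3) is thus at most $C\int_0^\varepsilon\int Em(Z_t,u')\,\nu(du')\,dt$.

The function $m(\cdot,u')$ is continuous, non-decreasing and zero at the origin. Lemma 4.1(i) and integration by parts give $Em(Z_t,u')\le Ct\int m(u,u')\nu(du)$. Finally, since $\alpha<1$,
$$\iint m\,d\nu\,d\nu=2\int(u\wedge1)\int_u^\infty\bar w\,d\nu\ \nu(du)\le C\int(u\wedge1)\big(\log n+|\log u|\big)\nu(du)\le C\log n .$$
This proves (4.3). ∎

### 4.3 Proof of Theorem 3.2

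Truncating $a$ and $\sigma$ at a large level preserves Condition 2.1 and changes the data only with small probability. We may therefore take both to be bounded.

*Step 1: Freezing the volatility.* Put
$$g_i(x)=w(U_i)\,G\big(xU_i-\sqrt n\,\Delta_i^nJ-\sigma_{(i-1)/n}\sqrt n\,\Delta_i^nW\big).$$
We claim that
$$\sup_{|x|\le L}\sum_{i=1}^n|t_i(x)-g_i(x)|=o_P(N^{1/2}). \tag{4.4}$$
We have $w(u)\le\varepsilon$ for $u\le\varepsilon^{1/\alpha}$. By Lemma 4.1(i), each of the $O(\log n)$ dyadic blocks between $\varepsilon^{1/\alpha}$ and $2/h$ contributes $O(\varepsilon)$ to $Ew(U_i)$. Hence
$$Ew(U_i)\le C\varepsilon\log n,\qquad\sum_iw(U_i)=O_P(N\log n). \tag{4.5}$$

There are three errors to bound. First, a positive stable variable $S$ with Laplace transform $e^{-\lambda^\alpha}$ satisfies $\operatorname{Var}(\log S)=\pi^2(\alpha^{-2}-1)/6$, and $|\log S|$ has an exponential moment (Zolotarev, 1986). So $\hat\alpha-\alpha=O_P(n^{-1/2})$ and $\max_i|\log U_i|=O_P(\log n)$. By (4.5), replacing $\hat\alpha$ with $\alpha$ costs $O_P(Nn^{-1/2}\log^2n)$.

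Second, $E(1\wedge\sqrt n|\Delta_i^nX|)\le Cn^{-1/2}$, because $X$ has summable jumps. As $G$ is bounded and Lipschitz and $X$ is independent of $Z$, removing $X$ costs $O_P(Nn^{-1/2}\log n)$.

Third, let
$$R_i=\sqrt n\int_{(i-1)/n}^{i/n}\big(a_t\,dt+(\sigma_t-\sigma_{(i-1)/n})\,dW_t\big).$$
The Burkholder–Davis–Gundy inequality gives $\|R_i\|_p\le C_pn^{-(\gamma\wedge1/2)}$ for all $p$. Hence $\max_i|R_i|=O_P(n^{-\gamma'})$ for some $\gamma'>\alpha/4$, and removing the $R_i$ costs $O_P(Nn^{-\gamma'}\log n)$. All three errors are $o_P(N^{1/2})$, which proves (4.4).

Now set
$$D_i(x)=N^{-1/2}\big(g_i(x)-E_{i-1}g_i(x)\big),\qquad M_n=\sum_iD_i,\qquad\kappa_n=\frac1n\sum_i\kappa(\sigma_{(i-1)/n}).$$
Then $\kappa_n\to\bar\kappa>0$ almost surely. Since $\varepsilon\log n=o(N^{-1/2})$, Lemma 3.1 and (4.4) give, uniformly in $x$,
$$\frac{T_n(x)}N=\kappa_n\big(F(x)+F(x-)-1\big)+\frac{M_n(x)}{\sqrt N}+O(\rho_n(x))+o_P(N^{-1/2}). \tag{4.6}$$

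*Step 2: Proof of (i).* We have $\int\rho_n\,dx\le2h$ and $\rho_n(\pm L)\le Ch^2$. Moreover $h=o(N^{-1/2})$, because $\varpi>\alpha/4$.

For every $v$, $\int_{-L}^LG(xu-v)^2dx\le C(1\wedge u^{-1})$. For $|v|\le Au$ we also have
$$EG(\pm Lu-v-\tau\xi)^2\le C\ell((L-A)u)\le C(1\wedge u^{-1}).$$
Lemma 4.1(i) now yields
$$E\Big[\int_{-L}^LM_n^2\,dx+M_n(L)^2+M_n(-L)^2\Big]\le\frac C\varepsilon E\big[Z_\varepsilon^{2\alpha}(1\wedge Z_\varepsilon^{-1})\big]\le C\sum_{r\text{ dyadic}}r^\alpha(1\wedge r^{-1})<\infty .$$
In particular $(T_n(L)-T_n(-L))/N\to2\bar\kappa$ in probability. Since $F(x-)=F(x)$ for almost every $x$, inserting (4.6) into (3.1) proves (i).

From now on $F$ has a bounded density. Then $\sup_x\rho_n(x)\le Ch$, and the same substitution gives, uniformly in $x$,
$$\sqrt N\big(\hat F_n(x)-F(x)\big)=\frac{M_n(x)-(1-F(x))M_n(-L)-F(x)M_n(L)+o_P(1)}{2\bar\kappa+o_P(1)}.$$
For (ii) it is therefore enough to show that $M_n\to\mathbb H$ stably in $C[-L,L]$.

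*Step 3: Tightness.* The assumptions on $G$ imply
$$|G(v)-G(v')|^2\le C(1\wedge|v-v'|^2)\big(\ell(v)+\ell(v')\big).$$
By (4.1), we have $\sum_iE_{i-1}D_i(x)^2\le C$ and
$$\sum_iE_{i-1}|D_i(x)-D_i(y)|^2\le C\sum_{r\text{ dyadic}}r^{\alpha-1}(1\wedge r^2|x-y|^2)\le C|x-y|^{1-\alpha}.$$
Write $N^{-1/2}h^{-\alpha}=h^\theta$. The range of $\varpi$ gives $\theta=\alpha(1/(4\varpi)-1)\in(0,1)$. As $w$ vanishes beyond $2/h$,
$$|D_i(x)|\le Ch^\theta,\qquad|D_i(x)-D_i(y)|\le Ch^\theta\Big(1\wedge\frac{|x-y|}h\Big)\le C|x-y|^\theta. \tag{4.7}$$

For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) states that
$$E\Big|\sum_id_i\Big|^p\le C_pE\Big[\Big(\sum_iE_{i-1}d_i^2\Big)^{p/2}+\max_i|d_i|^p\Big].$$
Hence $E|M_n(x)-M_n(y)|^p\le C_p(|x-y|^{p(1-\alpha)/2}+|x-y|^{p\theta})$. For large $p$, Kolmogorov's criterion gives tightness.

*Step 4: Finite-dimensional convergence.* We use Theorem 2.2.15 of Jacod and Protter (2012). It gives the required stable convergence if the conditional Lyapunov condition holds and, for each $t\le1$, in probability,
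$$\sum_{i\le nt}E_{i-1}[D_i(x)D_i(y)]\to\int_0^t\Gamma_{\sigma_r}(x,y)\,dr, \tag{4.8}$$
$$\sum_{i\le nt}E_{i-1}[D_i(x)\Delta_i^nQ]\to0\quad\text{for every square integrable martingale }Q. \tag{4.9}$$
The Lyapunov condition follows from $\sum_iE_{i-1}|D_i(x)|^3\le Ch^\theta$.

In (4.8) the products of conditional means contribute $O(\varepsilon\log^2n)$, by (4.5). By convergence of Riemann sums, it suffices to show that
$$\varepsilon^{-1}E\big[w(Z_\varepsilon)^2G(xZ_\varepsilon-J_\varepsilon-\tau\xi)G(yZ_\varepsilon-J_\varepsilon-\tau\xi)\big]\to\Gamma_\tau(x,y)$$
uniformly for bounded $\tau$. The limit is then continuous in $\tau$.

Insert a continuous cutoff in the first coordinate, with values in $[0,1]$, equal to one on $[1/R,R]$ and compactly supported in $(0,\infty)$. By (4.1), this changes the left side by at most $C(R^{-\alpha}+R^{\alpha-1})$. The same holds for the right side, because $\int\ell(u(x-b)-v)F(db)\le C(1\wedge u^{-1})$.

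For bounded continuous $\varphi$ vanishing near the origin, $\varepsilon^{-1}E\varphi(Z_\varepsilon,J_\varepsilon)\to\int\varphi\,d\Pi$ (Sato, 1999, Corollary 8.9). This gives convergence of the truncated expressions. It is uniform for bounded $\tau$, since they are Lipschitz in $\tau$ uniformly in $n$. Letting $R\to\infty$ proves (4.8).

The sum in (4.9) is linear in $Q$, and by Cauchy–Schwarz its $L^1$ norm is at most $C\|Q_1\|_2$. It is thus enough to treat a total set of terminal values $Q_1$. Let $\mathcal H\subset L^2$ be the closed space of sums of stochastic integrals with respect to $W$ and the compensated measure $\tilde\mu$.

Given $\mathscr F_{(i-1)/n}$, the variable $D_i(x)$ is a centered functional of the increments of $(W,\mu)$ on the $i$th interval. By Itô's representation theorem, $1_ED_i(x)\in\mathcal H$ for every event $E\in\mathscr F_{(i-1)/n}$. So the sum vanishes when $Q_1\perp\mathcal H$. The following two types of martingale are total in $\mathcal H$.

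- Let $Q=\int\vartheta\,dW$ with $\vartheta$ bounded and predictable. Then $\|\Delta_i^nQ\|_p\le C_pn^{-1/2}$ for all $p$.
- Let $Q=\int\vartheta\,d\tilde\mu$ with $\vartheta$ bounded, predictable and zero for $z\le\delta$, for some $\delta>0$. If $w(U_i)\ne0$ and $n$ is large, then $\Delta_i^nZ<\delta$. The interval then contains no jump above $\delta$, so $|\Delta_i^nQ|\le C/n$.

In both cases, splitting at $|\Delta_i^nQ|=n^{-1/4}$ and using (4.5) gives
$$E\big[w(U_i)|\Delta_i^nQ|\big]\le Cn^{-1/4}\varepsilon\log n .$$
The sum in (4.9) therefore has $L^1$ norm at most $CN^{1/2}n^{-1/4}\log n$, which tends to zero as $\alpha<1$. This proves (ii).

*Step 5: Proof of (iii).* The sum $N^{-1}\sum_ig_i(x)g_i(y)$ differs from its compensator by a martingale with second moment $O(N^{-1}h^{-2\alpha})=o(1)$. By Step 4 it converges in probability to $\Gamma(x,y)$.

Moreover $\max_i|t_i(x)-g_i(x)|=O_P(h^{-\alpha})$. With (4.4) this gives $N^{-1}\sum_i(t_i(x)-g_i(x))^2\to0$ in probability. Hence $N\hat s_n^2(x)\to\operatorname{Var}(\mathbb G(x)\mid\mathscr F)$ in probability.

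If this variance were zero, then for some $\tau$,
$$G_\tau(u(x-b))=(1-F(x))\,G_\tau(u(-L-b))+F(x)\,G_\tau(u(L-b))$$
for $du\,F(db)$-almost all $(u,b)$. Integrating against $du/u$ would give $\operatorname{sign}(x-b)=2F(x)-1$ for $F$-almost all $b$. This is impossible when $F$ is continuous and $0<F(x)<1$. Part (iii) now follows from stable convergence. ∎

### 4.4 Proof of Theorem 3.4

In this proof $h=N^{-1/(2s+1+\alpha)}$, and all constants are uniform over $\mathcal F_s$. The upper bound uses a telescoping identity across jump sizes, in the spirit of multilevel Monte Carlo (Giles, 2008), and Richardson extrapolation in the sampling interval. The lower bound uses Le Cam's two-point method.

*Step 1: A smooth test function.* Choose a smooth function $k$ supported in $[1,2]$ with
$$\int k(y)y^{-j}dy=1_{\{j=0\}},\qquad0\le j\le\lceil s\rceil .$$
Put $\omega(u)=\int_{hu}^uk(y)dy$, which is supported in $[1,2/h]$. With $\psi(v)=v\phi(v)$ and $\bar\sigma^2=1+\sigma^2$, define
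$$g(u,v)=\frac{u_+^\alpha}{\alpha c_+}\Big[\bar\sigma^2\omega(u)\,\psi(xu-v)+u\,k(u)\,\Phi(xu-v)\Big].$$
Gaussian convolution gives
$$\tilde g(u,v):=Eg(u,v+\sigma\xi)=\frac{u_+^\alpha}{\alpha c_+}\Big[\omega(u)\,\psi\Big(\frac{xu-v}{\bar\sigma}\Big)+u\,k(u)\,\Phi\Big(\frac{xu-v}{\bar\sigma}\Big)\Big].$$
This function vanishes for $u\le1$. It and each of its derivatives are bounded by a constant times $h^{-\alpha}$.

We have $\psi(uy)/u=\partial_u\Phi(uy)$ and $\omega'(u)=k(u)-hk(hu)$. Integration by parts therefore yields
$$\int\tilde g\,d\Pi=\iint hk(hu)\,\Phi\Big(\frac{u(x-b)}{\bar\sigma}\Big)du\,F(db)=\int k(y)\,EF\Big(x+\frac{\bar\sigma h\xi}y\Big)dy .$$
The Taylor expansion of $F(x+t)$ of degree $\lceil s\rceil$ has remainder at most $C|t|^{s+1}$ for all real $t$. The moment conditions on $k$ remove its non-constant terms, so
$$\int\tilde g\,d\Pi=F(x)+O(h^{s+1}). \tag{4.10}$$

*Step 2: The upper bound.* Choose a fixed integer $q$ with $\varepsilon^q\le N^{-1}$. For $1\le j\le q$, put $n_j=\lfloor n/j\rfloor$, $\varepsilon_j=j^{1-\alpha/2}\varepsilon$ and
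$$S_j=\frac1{n_j\varepsilon_j}\sum_{i=1}^{n_j}g\Big(\sqrt{n/j}\,\big(Z_{ij/n}-Z_{(i-1)j/n}\big),\ \sqrt{n/j}\,\big(Y_{ij/n}-Y_{(i-1)j/n}\big)\Big).$$
The arguments of $g$ are i.i.d. copies of $(Z_{\varepsilon_j},J_{\varepsilon_j}+\sigma\xi)$.

Let $\mathcal A$ be the generator of $(Z,J)$. As the slopes are bounded by $A$, the Lévy–Khintchine form of $\mathcal A$ gives $\|\mathcal A\varphi\|_{C^p}\le C_p\|\varphi\|_{C^{p+2}}$. Iterating Dynkin's formula, we obtain
$$ES_j=\sum_{p=0}^{q-1}\frac{\varepsilon_j^p}{(p+1)!}\mathcal A^{p+1}\tilde g(0)+O(\varepsilon^qh^{-\alpha}),\qquad\mathcal A\tilde g(0)=\int\tilde g\,d\Pi .$$
Let $\lambda_1,\dots,\lambda_q$ solve the Vandermonde system
$$\sum_j\lambda_j\,j^{(1-\alpha/2)p}=1_{\{p=0\}},\qquad0\le p<q,$$
and set $\tilde F_n=\sum_j\lambda_jS_j$. Since $\varepsilon^qh^{-\alpha}\le h^{2s+1}$, (4.10) shows that the bias of $\tilde F_n$ is $O(h^{s+1})$.

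Apply (4.1) to the first part of $g$ and Lemma 4.1(i) to the second. This gives
$$\operatorname{Var}\tilde F_n\le C\sum_j\operatorname{Var}S_j\le\frac CN\sum_{\substack{r\text{ dyadic}\\1\le r\le2/h}}r^{\alpha-1}.$$
The last sum is of order $1$, $\log n$ or $h^{1-\alpha}$ in the three cases. For $\alpha\le1$ the squared bias is $O(N^{-1})$. For $\alpha>1$ we have $h^{1-\alpha}/N=h^{2s+2}$. The upper bound follows.

*Step 3: Two hypotheses.* Let $f_0$ be the uniform density on $[-A,A]$. Choose a smooth function $\Lambda$ supported in $[-1,1]$ with $\Lambda(y)=y$ for $|y|\le1/2$. For $j\ge1$ put $d_j=2^{-j}(A-|x|)$ and
$$p_j(b)=a_j\Lambda''\Big(\frac{b-x}{d_j}\Big),\qquad f_1=f_0+\sum_jp_j .$$
Here finitely many $a_j$ are non-zero, and $0\le a_j\le\delta d_j^s$ for a small constant $\delta$.

The supports of the $p_j$ have disjoint interiors, and $\int p_j=\int bp_j(b)\,db=0$. For small $\delta$, the densities $f_0$ and $f_1$ therefore define laws $F_0,F_1\in\mathcal F_s$, both with mean zero. They satisfy
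$$F_1(x)-F_0(x)=\sum_ja_jd_j. \tag{4.11}$$

Let $H$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities. Let $H_u$ be its value for the two laws of $ub+\sigma\xi$ with $b\sim F_0$ and $b\sim F_1$. Put $\tau=\sigma/|u|$. Bounding $H^2$ by the $\chi^2$ divergence and using Minkowski's inequality gives
$$H_u\le\sum_j\Big(\int\frac{(p_j*\phi_\tau)^2}{f_0*\phi_\tau}\Big)^{1/2}.$$
For $p$ supported in $[-A,A]$ and any kernel $K$, the Cauchy–Schwarz inequality gives $(p*K)^2\le(f_0*\phi_\tau)\,\big((p^2/f_0)*(K^2/\phi_\tau)\big)$. Therefore
$$\int\frac{(p*K)^2}{f_0*\phi_\tau}\le2A\int p^2\int\frac{K^2}{\phi_\tau}.$$
We apply this to both sides of the identity
$$p_j*\phi_\tau=a_jd_j^2\,\Lambda\Big(\frac{\cdot-x}{d_j}\Big)*\phi_\tau''.$$
Since $\int(\phi_\tau'')^2/\phi_\tau=2\tau^{-4}$, the result is
$$H_u\le C\sum_ja_jd_j^{1/2}(1\wedge d_j^2u^2).$$

Now $\int(1\wedge d^2u^2)\nu(du)=Cd^\alpha$. Put $e_j=a_jd_j^{(1+\alpha)/2}$. Expanding the square, we find
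$$\int H_u^2\,\nu(du)\le C\sum_{j\le j'}a_ja_{j'}(d_jd_{j'})^{1/2}d_{j'}^\alpha=C\sum_{j\le j'}e_je_{j'}2^{-\alpha(j'-j)/2}\le C\sum_je_j^2. \tag{4.12}$$
Similarly,
$$\Big(\int H_u\,\nu(du)\Big)^2\le C\Big(\sum_je_jd_j^{\alpha/2}\Big)^2\le C\sum_je_j^2. \tag{4.13}$$

*Step 4: From one jump to the sample.* Add the path of $Z$ to the data. Its law is the same under both hypotheses. Given $Z$, the $V_i$ are independent, and each has the form $\sigma\xi+\sum_lb_lu_l$. Here the $u_l$ are the rescaled jumps in the $i$th interval, which form a Poisson process with intensity $\varepsilon\nu$.

In a finite partial sum, change the laws of the $b_l$ from $F_0$ to $F_1$ one at a time. Adding an independent variable does not increase $H$, so by the triangle inequality the total change is at most $\sum_lH_{u_l}$. The bound passes to the infinite series, because $H$ is lower semicontinuous under weak convergence.

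Squared Hellinger distances are subadditive over products. By (4.12) and (4.13), the two laws $P_0,P_1$ of the enlarged data therefore satisfy
$$H^2(P_0,P_1)\le nE\Big(\sum_lH_{u_l}\Big)^2=n\varepsilon\int H_u^2\,\nu(du)+n\varepsilon^2\Big(\int H_u\,\nu(du)\Big)^2\le CN\sum_je_j^2. \tag{4.14}$$

Let $m$ be the largest integer with $d_m\ge h$, so that $m\asymp\log n$ and $d_m\asymp h$. We choose the non-zero coefficients as follows.

- For $\alpha<1$, take $a_1=\delta d_1^sN^{-1/2}$. Then (4.11) is of order $N^{-1/2}$.
- For $\alpha=1$, take $a_j=\delta d_j^{-1}(mN)^{-1/2}$ for $j\le m$. This is admissible because $d_j^{s+1}\ge N^{-1/2}$. Then (4.11) equals $\delta(m/N)^{1/2}$.
- For $\alpha>1$, take $a_m=\delta d_m^s$. Then (4.11) is of order $h^{s+1}$.

In each case (4.14) is at most $C\delta^2$. For small $\delta$ the total variation distance between $P_0$ and $P_1$ is at most $1/2$. Every estimator then misses $F(x)$ by at least half of (4.11) with probability at least $1/4$ under one of the two hypotheses. Since $N=n^{\alpha/2}$, this proves the lower bound. ∎
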